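# A propagation approach for a 1D generalized total variation problem with nonconvex terms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the 1-dimensional signal denoising problem of Lu and Hochbaum without one of its two convexity assumptions. The $n$ variables range over a grid of $N+1$ values, and the functions are given by evaluation oracles. For arbitrary fidelity functions and convex regularization functions, we find in $O(rn\log n\log^2N)$ time a signal that cannot be improved by simultaneously moving any of its entries by up to $r$ grid steps each. For quadratic or absolute value regularization the time is $O(rn\log n\log N)$. When $r\le\sqrt N$, this is optimal for deterministic algorithms up to the factor $\log n$. Convexity of the regularization functions cannot be dropped in the same way. With six variables, weighted least squares fidelity and $r=1$, every randomized algorithm needs $\Omega(N^{1/12})$ evaluations for infinitely many $N$.

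**Mathematics Subject Classification** 90C26 · 90C39 · 90C60 · 68Q25

## 1 Introduction

This paper is concerned with the objective

$$\text{(1D-Denoise)}\qquad F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1}h_i(x_i-x_{i+1}),\tag{1}$$

with *fidelity* functions $f_i$, *regularization* functions $h_i$, and variables in $[-U,U]$. We work on a grid of spacing $\epsilon$ and write $N=2U/\epsilon$.

When all the functions are convex, Lu and Hochbaum [13] minimize (1) in $O(n^2\log^2N)$ time. They try a value of the first undetermined variable, propagate it through the Karush–Kuhn–Tucker (KKT) conditions, and bisect. To save work, their implementation also keeps bounds on every variable and abandons a propagation that violates them.

Such a method needs only a direction in which to continue the search. We therefore ask: *how much convexity does propagation need in order to reach a local minimum in time polynomial in $n$ and $\log N$?* Both kinds of nonconvexity occur in practice. Robust losses and matching costs give nonconvex $f_i$, and edge-preserving penalties give nonconvex $h_i$.

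Call a grid point an *$r$-local minimum* if it minimizes $F$ among all grid points that are within $r$ steps of it in every coordinate. We distinguish two classes of objectives.

In the *arbitrary-convex* class, or *ac-class*, the $h_i$ are convex and nothing is assumed about the $f_i$. Our *ac-algorithm* finds an $r$-local minimum in $O(rn\log n\log^2N)$ time (Theorem 8). The bounds on the variables take over the role of convex fidelity. A recursion that guesses the outcomes of propagations by majority vote makes the time nearly linear in $n$. One factor $\log N$ is saved for quadratic or absolute value regularization, and deterministic algorithms need $\Omega(rn\log(N/r))$ evaluations when $N\ge16r$ (Theorem 10).

In the *convex-arbitrary* class, or *ca-class*, only the $f_i$ are convex. Here no algorithm, even a randomized one, finds a 1-local minimum with a number of evaluations polynomial in $\log N$, already for $n=6$ (Theorem 12).

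Section 2 fixes notation, and Sect. 3 gives optimality conditions and an overview. Sections 4 and 5 develop the ac-algorithm. The lower bounds are proved in Sects. 6 and 7, and Sect. 8 concludes.

### 1.1 Literature review

For the ac-class, a *global* minimum on the grid can be found by a minimum cut, even on general graphs [2,9]. On a path, dynamic programming with matrix searching [1] takes $O(nN)$ time. These bounds are exponential in $\log N$, and necessarily so, since an arbitrary $f_i$ must be read in full. Kolmogorov et al. [10] give an $O(n^2)$ global algorithm for absolute value regularization and explicit piecewise linear $f_i$ with $O(1)$ breakpoints.

The $r$-local minima are the stopping points of the classical heuristic that repeats dynamic programming in a corridor around the current signal [4]. Propagation of stationarity conditions has also long been tried on nonconvex chains, as in Lloyd's second method for quantization [12]. We know of no earlier bound polynomial in $n$ and $\log N$ for local minima in the ac-class. For unstructured smooth functions, finding a $\delta$-stationary point takes a power of $1/\delta$ evaluations already in two variables [8,15].

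We reduce the ac-class to a Tarski fixed point problem, using the monotonicity argument of Topkis [14]. Enclosing a fixed point between a lower and an upper vector is standard for that problem [6]. Its complexity has recently been found to be quasipolynomial [5,16], with time bound $(\log N)^{O(\log^2n)}$ in [16]. In our maps, component $j$ depends only on the first $j+1$ variables. We show that $O(n\log n\log^2N)$ component evaluations suffice for every monotone map of this form.

The adversary in Sect. 6 is that of Llewellyn et al. [11]. Section 7 uses a hidden path, an idea that goes back to Aldous [3]. The task there is to realize the path with the univariate functions in (1), without creating other local minima and without disclosing the path through function values.

## 2 Notation and preliminaries

After rescaling, the grid is $X=\{0,\dots,N\}$. We assume $n,N\ge2$ and $1\le r\le N$. Function evaluations, comparisons and arithmetic operations, including rounding, take unit time. Vectors are compared coordinatewise, and vectors of different lengths are compared on their common coordinates.

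Let $T(a)=\{s\in X:|s-a|\le r\}$. Thus $x$ is an $r$-local minimum if it minimizes $F$ on $T(x_1)\times\dots\times T(x_n)$. Convexity of $h_i$ enters the algorithm only through the Monge inequality

$$h_i(s-t)+h_i(s'-t')\le h_i(s-t')+h_i(s'-t)\qquad(s\le s',\ t\le t').\tag{2}$$

Local minima on the grid are related to the continuous problem as follows.

**Proposition 1** *Let $x$ be a 1-local minimum on a grid of spacing $\epsilon$.*

*(a) If all functions are linear between consecutive grid arguments, then $x$ is a local minimizer of the continuous problem.*

*(b) If all functions have $\kappa$-Lipschitz derivatives, then $\pm\partial_iF(x)\ge-\frac32\kappa\epsilon$ for every feasible coordinate direction $\pm e_i$.*

*Proof* (a) Rescale to the grid $X$. Let $z$ be feasible with $\|z-x\|_\infty\le1$, and put $y_i=\lfloor z_i+\tau\rfloor$ for a common $\tau$ uniform in $[0,1)$. Then $y_i$ and $y_i-y_{i+1}$ are unbiased roundings of $z_i$ and $z_i-z_{i+1}$ to adjacent integers. Hence $F(z)=\mathbb E F(y)\ge F(x)$.

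(b) At most three terms involve $x_i$, so $0\le F(x\pm\epsilon e_i)-F(x)\le\pm\epsilon\,\partial_iF(x)+\frac32\kappa\epsilon^2$. □

## 3 Optimality conditions and overview of the approach

In Sects. 3–5 the objective is in the ac-class. Add a dummy variable $x_{n+1}=0$ with $h_n\equiv0$. For a vector $c$ with entries in $X$, define the dynamic programming tables of the corridor around $c$:

$$\begin{aligned}V^c_1(t)&=f_1(t), && t\in T(c_1),\\ V^c_{j+1}(t)&=f_{j+1}(t)+\min_{s\in T(c_j)}\{V^c_j(s)+h_j(s-t)\}, && t\in T(c_{j+1}).\end{aligned}\tag{3}$$

The table $V^c_j$ depends only on $c_1,\dots,c_j$. For $j\le n$, let

$$G_j(c)=\text{the least minimizer of }V^c_j(s)+h_j(s-c_{j+1})\text{ over }s\in T(c_j).\tag{4}$$

This value depends only on $c_1,\dots,c_{j+1}$.

**Lemma 2** *If $G_j(x)=x_j$ for $j=1,\dots,n$, then $x$ is an $r$-local minimum.*

*Proof* By these equations, the backward pass of the dynamic program (3) with $c=x$ selects $x_n,\dots,x_1$ in turn. That pass returns a minimizer of $F$ on $T(x_1)\times\dots\times T(x_n)$. □

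**Lemma 3** (Monotonicity property) *If $c\le c'$, then $G_j(c)\le G_j(c')$.*

*Proof* Let $H(y)=\sum_{i\le j}\big(f_i(y_i)+h_i(y_i-y_{i+1})\big)$. Then $G_j(c)$ is the least value of $y_j$ among the minimizers of $H$ on $T(c_1)\times\dots\times T(c_j)\times\{c_{j+1}\}$. Let $y$ be a minimizer attaining it, and choose $y'$ in the same way for $c'$.

The coordinatewise minimum $y\wedge y'$ is feasible for the first problem, and the maximum $y\vee y'$ is feasible for the second. By (2),
$$H(y\wedge y')+H(y\vee y')\le H(y)+H(y').$$
So $y\wedge y'$ also solves the first problem, and $\min\{y_j,y'_j\}\ge y_j$. □

The equations of Lemma 2 replace the KKT conditions. Given trial values of $x_1,\dots,x_j$, we search for the value of $x_{j+1}$ at which $G_j$ passes $x_j$, and continue until a bound is violated. The trial values then become new lower bounds or new upper bounds (Sect. 4).

A long propagation may halve only the range of its first variable. In Sect. 5 we prepare, in $O(k\log k)$ steps, at most two propagations that together make progress $\Omega(k)$ whatever their outcomes are.

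## 4 Propagation for the arbitrary-convex class

Call $v\in X^m$ *lower* if $G_j(v)\ge v_j$ for all $j<m$, and *upper* if $G_j(v)\le v_j$ for all $j<m$. A prefix of a lower vector is lower. By Lemma 3, raising the last entry of a lower vector keeps it lower. The symmetric facts hold for upper vectors.

**Lemma 4** (Splicing Lemma) *Let $v\in X^j$ and $w\in X^m$ be lower, with $j\le m$, $v\ge w$ and $v_j=w_j$. Then $(v,w_{j+1},\dots,w_m)$ is lower. The same holds for upper vectors with $v\le w$.*

*Proof* The inequalities with index below $j$ are those of $v$. For an index $i\ge j$, the entry $w_i$ is unchanged and the arguments of $G_i$ have not decreased. The upper case is symmetric. □

A *bracket* of length $m$ is a pair $\mathcal B=(l,u)$ of vectors in $X^m$ such that $l$ is lower, $u$ is upper and $l\le u$. Coordinate $j$ is *open* if $l_j<u_j$, and *closed* otherwise. The first open coordinate is the *front*.

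The *main bracket* has length $n+1$ and starts at $l=0$, $u=(N,\dots,N,0)$. Once all its coordinates are closed, $l$ satisfies the conditions of Lemma 2.

A *probe* of length $j\le m$ in $\mathcal B$ is a pair $(q,p)$ of vectors in $X^j$ such that

$$q\text{ is upper},\qquad p\text{ is lower},\qquad l\le q\le p\le u,\qquad p_j=q_j+1.\tag{5}$$

Note that in a probe the upper vector is the smaller one. If $i$ is the front and $t=\lfloor(l_i+u_i)/2\rfloor$, then
$$q=(l_1,\dots,l_{i-1},t),\qquad p=(l_1,\dots,l_{i-1},t+1)$$
form a probe, the *midpoint probe*. Indeed, $q$ is a prefix of $u$ with its last entry lowered, and $p$ is a prefix of $l$ with its last entry raised.

**Lemma 5** (Propagation Lemma) *Let $(q,p)$ be a probe of length $j<m$ in a bracket $(l,u)$ of length $m$, and let $\gamma(t)=G_j(q,t)$.*

1. *If $\gamma(l_{j+1})>q_j$, then replacing the first $j$ entries of $l$ by $p$ gives a bracket.*
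2. *If $\gamma(u_{j+1})\le q_j$, then replacing the first $j$ entries of $u$ by $q$ gives a bracket.*
3. *Otherwise coordinate $j+1$ is open, and binary search finds $t$ with $l_{j+1}\le t<u_{j+1}$ and $\gamma(t)\le q_j<\gamma(t+1)$. Then $((q,t),(p,t+1))$ is a probe.*

*Proof* If $\gamma(t)\le q_j$, then $(q,t)$ is upper by definition. If $\gamma(t)>q_j$, then $G_j(p,t)\ge\gamma(t)\ge p_j$, so $(p,t)$ is lower. Cases 1 and 2 follow by splicing $(p,l_{j+1})$ into $l$, or $(q,u_{j+1})$ into $u$. In case 3 we have $\gamma(l_{j+1})\le q_j<\gamma(u_{j+1})$. Hence $t$ exists, and (5) holds for the extended pair. □

**AlgoBox 1:** propagate$(\mathcal B,q,p)$.

> **Step 1:** If the probe is as long as $\mathcal B$, apply the voting rule of Sect. 5 and stop.
>
> **Step 2:** Apply Lemma 5. In case 1 update $l$ and stop. In case 2 update $u$ and stop. In case 3 extend the probe and go to Step 1.

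The last coordinate of the main bracket is closed, so no vote is ever taken there. Repeatedly propagating its midpoint probe closes each front in $O(\log N)$ rounds. This is the counterpart for the ac-class of the algorithm of [13], and its cost bound is likewise quadratic in $n$.

## 5 Nearly linear time: ac-algorithm

We measure progress by the potential

$$\Phi(l,u)=\sum_j\log_{3/2}(u_j-l_j+1).$$

Let $\rho(\mathcal B)$ be the number of consecutive open coordinates starting at the front $i$ of $\mathcal B$. For $k\le\rho(\mathcal B)$, a *window* of size $k$ is a new bracket $\mathcal W=(l',u')$ of length $m=i+k-1$. It starts as a copy $(l^0,u^0)$ of the first $m$ coordinates of $\mathcal B$. It also has two registers $a$ and $b$, initially empty.

When a probe reaches the end of a window, its true outcome is not known. We guess the outcome in such a way that a wrong guess is profitable.

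**Voting rule.** Let $(q,p)$ be a probe of length $m$ in $\mathcal W$. If $q_j-l^0_j\le u^0_j-p_j$ for at least $k/2$ of the indices $j=i,\dots,m$, set $l':=p$ and $a:=q$. Otherwise set $u':=q$ and $b:=p$.

By (5), $\mathcal W$ remains a bracket. Every call of propagate therefore ends in one of two ways: it overwrites a prefix of the lower vector by an extension of $p$, or a prefix of the upper vector by an extension of $q$.

**Lemma 6** (Voting Lemma) *If $a$ is not empty, then $\Phi(l^0,a)\le\Phi(l^0,u^0)-k/2$. If $b$ is not empty, then $\Phi(b,u^0)\le\Phi(l^0,u^0)-k/2$.*

*Proof* Consider the vote that last set the register. For $i\le j\le m$, let $w=u^0_j-l^0_j+1\ge2$. Since $q_j\le p_j$, the integers $q_j-l^0_j+1$ and $u^0_j-p_j+1$ sum to at most $w+1$. Both are at most $w$, and the smaller is at most $\lfloor(w+1)/2\rfloor\le2w/3$. The rule stores the side that is the smaller one for at least $k/2$ indices. □

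**AlgoBox 2:** shrink$(\mathcal B,k)$, for $\mathcal B=(l,u)$ and $1\le k\le\rho(\mathcal B)$.

> **Step 0:** If $k=1$, propagate the midpoint probe in $\mathcal B$ and stop. Otherwise create a window $\mathcal W=(l',u')$ of size $k$, with registers $a,b$, and set $d:=k$.
>
> **Step 1:** While $d>0$ and $\mathcal W$ has an open coordinate: set $k':=\min\{d,\lceil\rho(\mathcal W)/2\rceil\}$, call shrink$(\mathcal W,k')$, and set $d:=d-k'$.
>
> **Step 2:** If $a$ is empty, copy $l'$ into the corresponding prefix of $l$. Otherwise call propagate$(\mathcal B,a,l')$, and stop if this call updates $u$.
>
> **Step 3:** If $b$ is empty, copy $u'$ into the corresponding prefix of $u$. Otherwise call propagate$(\mathcal B,u',b)$.

**AlgoBox 3:** ac-algorithm.

> While the main bracket $\mathcal B=(l,u)$ has an open coordinate, call shrink$(\mathcal B,\rho(\mathcal B))$. Return $(l_1,\dots,l_n)$.

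**Lemma 7** *The call* shrink$(\mathcal B,k)$ *keeps $\mathcal B$ a bracket, only tightens its bounds, and changes its last coordinate only through votes. It decreases $\Phi(\mathcal B)$ by at least $k/2$.*

*Proof* We use induction on $k$. For $k=1$, the number $w\ge2$ of values left at the front drops to at most $\lceil w/2\rceil\le2w/3$. The other claims follow from Lemma 5 and the voting rule.

Let $k\ge2$, and let $m$ be the length of $\mathcal W$. The calls in Step 1 have $k'\le\lceil k/2\rceil<k$, and they do not touch $\mathcal B$. When the loop ends, either the values $k'$ sum to $k$, or all $k$ open coordinates of $\mathcal W$ have been closed. In both cases

$$\Phi(l',u')\le\Phi(l^0,u^0)-k/2.\tag{6}$$

By induction, $l'_m$ changes only at votes that set $a$. If $a$ is empty, then $l'_m=l_m$, and the copy in Step 2 is valid by Lemma 4. Otherwise $(a,l')$ was a probe in $(l^0,u^0)$ just after the last such vote. Since then $l'$ has only increased, has stayed lower and below $u^0$, and has kept its last entry. So $(a,l')$ is a probe in $\mathcal B$.

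If Step 3 is reached, the first $m$ coordinates of $\mathcal B$ are $(l',u^0)$. We have $l'\le u'$. By the symmetric argument, either $u'_m=u_m$ and the copy is valid, or $(u',b)$ is a probe in the current $\mathcal B$. Neither copy changes the last coordinate of $\mathcal B$.

At the end, the first $m$ coordinates of $\mathcal B$ are one of
$$(l^0,a),\qquad(b,u^0),\qquad(l',u').$$
In each case their potential has dropped by at least $k/2$, by Lemma 6 or (6). The bounds on the remaining coordinates have only tightened. □

We now bound the running time. A *step* is one table update in (3) or one application of Lemma 5. A bracket stores its bounds from its front $i$ onward, together with the table $V_{i-1}$ of its closed prefix. Creating a window of size $k$, and updating this table each time its front advances, take $O(k)$ steps over the life of the window. For the main bracket the corresponding total is $O(n)$.

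A probe agrees with the closed prefix of its bracket. So propagate can rebuild the tables along $q$ from the stored table and then continue. Let $i$ be the front and $\rho=\rho(\mathcal B)$ at the start of shrink$(\mathcal B,k)$. Coordinate $i+\rho$ is closed or absent, so no probe extends to it. The work that this call does on $\mathcal B$ itself, including finding $\rho$, is therefore $O(\rho)$ steps.

Let $C(k)$ be the worst-case number of the remaining steps of the call. In Step 1 we have $\rho(\mathcal W)\le2k'$, except possibly in the last iteration, where $\rho(\mathcal W)\le k$. Hence

$$C(k)\le O(k)+\sum C(k'),\qquad\text{where }\sum k'\le k\text{ and }k'\le\lceil k/2\rceil.$$

This gives $C(k)=O(k\log2k)$. The initial potential of the main bracket is $O(n\log N)$. By Lemma 7, the values $\rho(\mathcal B)$ in Box 3 sum to $O(n\log N)$. The ac-algorithm thus makes $O(n\log n\log N)$ steps.

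By (2), a table update is a search for the row minima of a Monge matrix of order $O(r)$, which takes $O(r)$ time [1]. An application of Lemma 5 evaluates $\gamma$ at $O(\log N)$ points, in $O(r)$ time each.

The binary search can sometimes be avoided. For $s<s'$, inequality (2) shows that
$$V_j(s')+h_j(s'-t)<V_j(s)+h_j(s-t)$$
holds exactly for the values of $t$ beyond some threshold. If $h_j(z)$ is a nonnegative multiple of $z^2$ or $|z|$, this threshold has a closed form. The lower envelope scan of [7] then constructs the whole step function $\gamma$ in $O(r)$ time. We have proved:

**Theorem 8** *For arbitrary fidelity functions and convex regularization functions, the ac-algorithm finds an $r$-local minimum of 1D-Denoise in $O(rn\log n\log^2N)$ time. If each $h_i(z)$ is a nonnegative multiple of $z^2$ or $|z|$, the time is $O(rn\log n\log N)$.*

By Proposition 1(b), an instance of the ac-class with $\kappa$-Lipschitz derivatives can be solved to KKT residual $\delta$ in $O(n\log n\log^2(2+\kappa U/\delta))$ time.

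**Remark 9** Any pairwise terms $\theta_i(x_i,x_{i+1})$ that satisfy the Monge inequality can replace the $h_i$ in the first statement of Theorem 8. Moreover, Lemmas 4–7 use only that $G_j$ is nondecreasing and depends on the first $j+1$ variables. Every map $G:X^n\to X^n$ with these two properties therefore has a fixed point that can be found with $O(n\log n\log^2N)$ component evaluations. At this level of generality the factor $\log^2N$ is necessary, already for $n=2$ [6].

## 6 A lower bound for the arbitrary-convex class

Take all $h_i\equiv0$. An algorithm must then find an $r$-local minimum of each $f_i$, and we run a separate adversary for each. Call two points of $X$ adjacent if they differ by at most $r$.

The adversary keeps a connected set $C$ of points whose values are still unassigned, initially $X$. When $s\in C$ is queried, $C\setminus\{s\}$ has at most two components. Let $C'$ be a largest one, or the empty set if there is none. The set $C\setminus C'$ is connected. Its points receive values that are below all earlier values and increase with the graph distance from $s$ inside this set. Then $C:=C'$.

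While $C$ is nonempty, every point outside $C$ has a neighbor that has received, or will receive, a smaller value. Count the output as one more query. The algorithm can then be correct only if $C$ becomes empty.

Suppose that this takes $Q$ queries. At all times, $C$ consists of the unqueried points between $\min C$ and $\max C$. A split into two components requires a gap of at least $r$ queried points, and these points afterwards lie outside the span of $C$. So there are at most $Q/r$ splits.

A split at most halves $|C|+1$, and any other query reduces it by at most one. Hence $1\ge(N+2)2^{-Q/r}-Q$. Since $Q+1\le r4^{Q/r}$, we obtain $Q\ge\frac r3\log_2\frac Nr$. Subtracting the added query and summing over $i$ gives:

**Theorem 10** *For $N\ge16r$, every deterministic algorithm that finds $r$-local minima in the ac-class makes $\Omega(rn\log(N/r))$ evaluations in the worst case, even if all $h_i\equiv0$.*

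## 7 A lower bound for the convex-arbitrary class

The notation of this section is independent of Sects. 3–6. We hide a sequence of $K$ dips in two functions. The depth of each dip encodes the position of the next, and every local minimum reveals the last dip.

### 7.1 The instance

For an integer $K\ge10$, put

$$S=300K^5,\quad\Lambda=3S,\quad L=5\Lambda,\quad Y=10K^2L,\quad U=3SY,\quad\sigma_k=20(K+1-k).$$

The variables range over the integers in $[-U,U]$, so $N=2U=\Theta(K^{12})$. *Cell $i$* is the interval $[iW,(i+1)W]$, where $W=4LS$. For $k=1,\dots,K+1$, choose $i_k\in\{kK,\dots,kK+K-1\}$ and set $y_k=4Li_k$. These cells lie in $[0,SY]$. On cell $i_k$, the *base line* $t\mapsto t/S$ rises from $y_k$ to $y_k+4L$.

For $k\le K$, *dip $k$* replaces the base line on cell $i_k$ by three linear segments:

- a descent, of horizontal length $\alpha$, from height $y_k$ to the *bottom* at height $-y_{k+1}-L$;
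- a *steep segment*, of slope $1/\sigma_k$ and horizontal length $\beta$, up to height $y_k+2L$;
- a segment that rejoins the base line at the right end of the cell.

With $D=y_k+y_{k+1}+L$, we have $\beta=\sigma_k(D+2L)$. We define $\alpha$ by

$$\alpha(D+6L)+\beta(D+4L)=2LW.\tag{7}$$

We have $D+6L\le8LK(K+2)+7L\le Y$ and $(\sigma_k+4)Y^2\le24KY^2=2LW$. Hence $\alpha\ge4D$. Equation (7) also gives $\alpha+\beta\le W/2$, so the third segment has slope in $[1/(2S),1/S]$. The signed area of the dip above height $y_k$ is

$$-\tfrac12\alpha D+\tfrac12\beta(2L-D)+3L(W-\alpha-\beta)=2LW,$$

the same as that of the base line.

Let $\varphi_1$ be the base line with the odd dips inserted, and $\varphi_2$ the base line with the even dips inserted. For $e=1,2$, replace the part of $\varphi_e$ to the left of the bottom of dip $e$ by a ray of slope $-1/S$. Both functions are continuous and satisfy

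$$|\varphi_e'|\le\tfrac14,\qquad-Y\le\varphi_e(t)\le Y+|t|/S.\tag{8}$$

*Ascent $k$* is the maximal interval of increase that starts at the bottom of dip $k$. Its slopes lie in $[1/(2S),1/\sigma_k]$. If $k\le K-2$, it ends at height $y_{k+2}$. All ascents and descents are longer than $L$.

Let $P_e$ be the antiderivative of $\varphi_e$ that equals $t^2/(2S)$ for large $t$. By (8), $t\mapsto t-\varphi_e(t)$ is an increasing bijection of the real line. So we may define

$$A_e(v)=-v-P_e(v),\qquad B_e\big(t-\varphi_e(t)\big)=P_e(t)-\tfrac12\varphi_e(t)^2.$$

These functions are continuously differentiable, and $B_e'(t-\varphi_e(t))=\varphi_e(t)$. The instance has $n=6$ and

$$f_1(x)=f_6(x)=4Ux^2,\qquad f_2(x)=\dots=f_5(x)=\tfrac12x^2,$$
$$h_1(z)=A_1(-z)-\tfrac12z^2,\qquad h_2=B_1,\qquad h_3(z)=\Lambda\max\{z,0\},$$
$$h_4=B_2,\qquad h_5(z)=A_2(-z)-\tfrac12z^2.$$

Write $(v_1,w_1)=(x_2,x_3)$ and $(v_2,w_2)=(-x_5,-x_4)$.

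**Lemma 11** *Let $e\in\{1,2\}$ have the parity of $K$. At every 1-local minimum, $v_e$ lies in the interior of cell $i_K$.*

*Proof* By (8), $|h_1'|,|h_5'|\le3U$ on $[-2U,2U]$. Hence $x_1=x_6=0$, since otherwise a unit move toward zero improves $F$. With these two values fixed,

$$F=E_1(v_1,w_1)+E_2(v_2,w_2)+\Lambda\max\{w_1+w_2,0\},$$

where $E_e(v,w)=A_e(v)+B_e(v-w)+\frac12w^2$. We omit the subscript in statements that hold for both sides.

For real $v,w$, define $t$ by $t-\varphi(t)=v-w$, and let $s=t-v=\varphi(t)-w$. Then

$$\frac{\partial E}{\partial w}=-s,\qquad\frac{\partial E}{\partial v}=\varphi(t)-\varphi(v)-1.\tag{9}$$

By (8), $t$ is strictly increasing in $v$, and $s$ is 1-Lipschitz in $v$ and 2-Lipschitz in $w$. In particular,
$$E(v,w\pm1)-E(v,w)\le\mp s+1.$$
On the feasible box we have $|t|\le2U+|\varphi(t)|$, so (8) gives $|\varphi(t)|\le8Y$.

*Moves of $w$.* If $w=U$, then $s<-1$ and lowering $w$ improves $F$. If $w=-U$, then $s>\Lambda+1$ and raising $w$ improves $F$. So all unit moves of $w_1,w_2$ are feasible. The single moves and the moves $(w_1\pm1,w_2\mp1)$ yield

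$$\begin{gathered}-1\le s_1,s_2\le\Lambda+1,\qquad|s_1-s_2|\le2,\\ w_1+w_2<0\ \Rightarrow\ s_1,s_2\le1,\qquad w_1+w_2>0\ \Rightarrow\ s_1,s_2\ge\Lambda-1.\end{gathered}\tag{10}$$

*Moves of $v$.* Suppose $v=-U$. Along the move to $-U+1$, both $v$ and $t$ stay on the left ray and $s\ge-2$. So $\partial E/\partial v=-s/S-1<0$, and the move improves $F$.

Suppose $v=U$. Then $w=\varphi(t)-s\ge3Y-\Lambda-2$, while the other side has $w\ge-Y-\Lambda-1$. Thus $w_1+w_2>0$. Along the move to $U-1$ we have $s\ge\Lambda-2$ and $\partial E/\partial v=s/S-1>0$, so this move improves $F$.

Both unit moves of $v$ are therefore feasible. As neither improves $F$, the function $E(\cdot,w)$ attains its minimum over $[v-1,v+1]$ at an interior point $v^*$. Let $t^*,s^*$ correspond to $(v^*,w)$. Then

$$\varphi(t^*)-\varphi(v^*)=1,\qquad|s^*-s|\le1.\tag{11}$$

By (8), $|s^*|\ge4$. Together with (10), this gives $0<s^*\le\Lambda+2$. The interval $I=[v^*,t^*]$ thus meets exactly one ascent, say ascent $k$. From (11) and $w=\varphi(t^*)-s^*$ we get

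$$s^*\ge\sigma_k,\qquad|\varphi(\tau)-w|\le2\Lambda\quad\text{for all }\tau\in I.\tag{12}$$

The point $t^*$ lies in ascent $k$. Otherwise $t^*$ would be interior to the next descent and $v^*$ interior to the ascent. By (9), $\partial E/\partial v$ would then be strictly decreasing near $v^*$, which is impossible at a minimum. So $I$ either lies in ascent $k$ or contains its bottom.

*The sum $w_1+w_2$ is zero.* It is not negative, by (10) and $s\ge\sigma_k-1\ge19$. If it were positive, both sides would have $s^*\ge\Lambda-2>2S$. By (11), neither interval could lie in an ascent. Both would contain a bottom, and (12) would give $w_1,w_2\le-L+2\Lambda<0$, a contradiction.

*The last dip.* The two ascents have indices of different parity, say $j<k$. We label the quantities of the two sides by these indices. By (10)–(12),
$$s^{*(k)}\ge s^{*(j)}-4\ge\sigma_j-4>\sigma_k.$$
So, by (11), $I^{(k)}$ is not contained in the steep segment of dip $k$. If it extended to the right of that segment, then (12) and $y_{j+1}\le y_k$ would give

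$$w^{(k)}+w^{(j)}\ge(y_k+2L-2\Lambda)+(-y_{j+1}-L-2\Lambda)\ge L-4\Lambda>0.$$

Hence $I^{(k)}$ contains the bottom of dip $k$. It follows that

$$w^{(j)}=-w^{(k)}\ge y_{k+1}+L-2\Lambda>y_{j+2}+2\Lambda.$$

By (12), ascent $j$ rises above height $y_{j+2}$. This forces $j\ge K-1$, and so $k=K$. Finally, $v^{(K)}$ is within $\Lambda+3$ of the bottom of dip $K$, and that bottom is farther than $L$ from both ends of its cell. □

### 7.2 Counting evaluations

Choose the $i_k$ independently and uniformly, and disclose $i_1,i_2,i_3$ for free. These determine dips 1 and 2 and the two left rays. An *inspection* of a cell tells whether it holds a dip. If it holds dip $k$, the inspection also discloses $i_{k+1}$, and hence the whole shape of that dip.

Every function evaluation can be answered with at most one inspection. Indeed, the dips preserve area. So at each cell boundary to the right of the bottom of dip $e$, we have $\varphi_e(t)=t/S$ and $P_e(t)=t^2/(2S)$, whatever the hidden indices are. Outside the disclosed part, $A_e(v)$ is therefore determined by the cell containing $v$. Likewise, $B_e(z)$ is determined by the cell whose image under $t\mapsto t-t/S$ contains $z$.

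Consider a deterministic algorithm that makes at most $K/4-1$ evaluations. Append an inspection of the cell that its output indicates according to Lemma 11. There are then $Q\le K/4$ inspections, and a correct output requires one of them to hit dip $K$.

When exactly $i_1,\dots,i_j$ have been disclosed, call an inspection *lucky* if it hits a dip $k>j$. Before the first lucky inspection, $j$ grows by at most one per inspection, so $j\le3+Q<K$. A correct output therefore requires a lucky inspection.

Conditional on any history without luck, each undisclosed $i_k$ is uniform over those of its $K$ possible cells that have not been inspected. So the probability of some lucky inspection is at most $Q/(K-Q)\le1/3$. Averaging over the random choices of an algorithm, we obtain:

**Theorem 12** *For infinitely many $N$, every randomized algorithm that finds a 1-local minimum in the ca-class with probability at least $1/2$ makes $\Omega(N^{1/12})$ evaluations in the worst case. This holds for $n=6$ and weighted least squares fidelity functions.*

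An $r$-local minimum is also a 1-local minimum, so the bound holds for every $r$.

## 8 Conclusion and future directions

The two convexity assumptions in 1D-Denoise serve different purposes. Convex regularization is enough for propagation to reach a local minimum on the grid in time nearly linear in $n$ and polylogarithmic in $N$. Adding convex fidelity makes that minimum global on the grid, by Proposition 1(a) applied to the linear interpolants. Convex fidelity alone does not allow local search in time polynomial in $\log N$.

We do not know whether the factor $\log n$ in Theorem 8 can be removed, or whether the second factor $\log N$ is needed for objectives of the form (1). We have not tried to optimize the exponent in Theorem 12. Its proof uses four nonconvex regularization functions, and it does not cover a single fixed penalty such as the truncated quadratic. The practical performance of the ac-algorithm remains to be tested. It would also be of interest to extend the algorithm to trees, where one trial value no longer determines a propagation.
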